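# Tight Limits on Feature Selection for Logistic Transition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features a logistic transition model must keep when the true model is not sparse but has group lasso norm at most $B$. Let $H$ be the effective horizon, $N$ the number of states, and $\epsilon$ the accuracy for values scaled to $[0,1]$. Our bounds are worst-case. They are tight up to absolute constants for two actions and two effects, $B\ge1$, small $\epsilon$, $H\gtrsim\ln(BH/\epsilon)$, and $N$ above a constant. Reproducing the value of one policy takes $\min\{N,\ B(N\sqrt H/\epsilon)^{1/2},\ B^2H/\epsilon\}$ features. When $N$ exceeds a fixed polynomial in $BH/\epsilon$, doing so without knowing the reward takes $B^2H/\epsilon^2$ features, and planning takes $(B^2H/\epsilon^2)\min\{H,\ln N\}$. In that range we also find the order for any number of policies. The lower bounds hold for every selection method, even one that knows the dynamics and uses unbounded weights.

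## 1. Introduction

Model-based reinforcement learning (RL) in feature-rich environments relies on the hope that a few features describe the dynamics well enough. Nguyen, Li, Silander and Leong (2013) predict the effects of actions by multinomial logistic regression and select features with a group lasso penalty. They bound the loss from planning in terms of the $\ell_1$ distance between learned and true parameters, which supports their method when the truth is sparse. For other cases they argue informally that good predictions should give good values. Their bound cannot make this precise for a model with many small weights, since such a model is far in $\ell_1$ from every sparse one.

We ask how far the guarantee extends if only the norm used in the penalty is bounded, by $B$. For one-step prediction, $O(B^2/\epsilon)$ features give excess log-loss $\epsilon$ (Shalev-Shwartz et al., 2010). For values, we show that the answer depends on the horizon and on how the model will be used. The table gives the worst-case orders for two actions and two effects, $B\ge1$, small $\epsilon$, $H\gtrsim\ln(BH/\epsilon)$, and no limit on the number of states.

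| The sparse model must give | Features necessary and sufficient |
|---|---|
| the value of one policy, for a known reward | $B^2H/\epsilon$ |
| the value of one policy, for every reward | $B^2H/\epsilon^2$ |
| an $\epsilon$-optimal policy, for a known reward | $B^2H^2/\epsilon^2$ |

Thus exact sparsity can be dropped at a price independent of the numbers of states and candidate features. No method avoids the dependence on the horizon, even if it has to reproduce only one number.

We first state the results, including their dependence on the numbers of states and policies. After discussing earlier work, we prove the lower bounds in three constructed domains. The upper bounds are proved in the supplementary material that follows the references.

## 2. Method

### 2.1. CMDPs with dense transition models

We use the situation calculus MDP (CMDP) of Nguyen et al. (2013). It has at most $N$ states, a start state $s_0$, an action set $A$, and $K$ effects. The current state and the effect determine the next state by a fixed rule. Each state has a reward $r(s)\in[0,1]$ and a feature vector $x(s)\in[-1,1]^d$, where $d$ is arbitrary.

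A *model* $W$ consists of one $K\times d$ matrix $W^{(a)}$ per action, and sets
$$P_W(e\mid s,a)\propto\exp\big((W^{(a)}x(s))_e\big).$$
It *uses* feature $i$ if column $i$ is nonzero for some action. Its group norm is $\|W\|=\sum_i\max_a\|W^{(a)}_{\cdot i}\|_2$. The true model $W^*$ satisfies $\|W^*\|\le B$.

The discount is $\gamma=1-1/H$. The value of a stationary policy $\pi$ is
$$V_W^\pi=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(s_t)=\mathbb E\,r(s_\tau).$$
Here $\tau$ is the number of steps taken if the process is stopped with probability $1/H$ before each step.

We define three feature counts. Each is the least $k$ such that, for every such CMDP with $|A|=K=2$ and every $W^*$, the following can be achieved by a model $W$ that uses at most $k$ features.

- $k_m$: given $m$ policies, $|V_W^\pi-V_{W^*}^\pi|\le\epsilon$ for each of them.
- $k_{\rm blind}$: given one policy, the same inequality holds for all reward functions at once.
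- $k_{\rm plan}$: every optimal policy of $W$ is $\epsilon$-optimal from $s_0$ under $W^*$.

The word "every" is needed in the last item, because $W=0$ makes all policies optimal. The norm of $W$ is unrestricted, although our upper bounds keep $\|W\|\le2B$.

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Put
$$\Lambda=B^2H/\epsilon^2,\qquad \ell=\min\{H,\ln N\}.$$
The theorems hold for a sufficiently small absolute constant $\epsilon_0$ and a sufficiently large one $C_0$, under
$$B\ge1,\qquad 0<\epsilon\le\epsilon_0,\qquad H\ge C_0\ln(BH/\epsilon),\qquad N\ge C_0. \tag{1}$$
All but the first also assume
$$N\ge(BH/\epsilon)^{C_0}. \tag{2}$$

### 2.2. Feature selection for policy evaluation

**Theorem 1 (One Value).** *Under (1),*
$$k_1\asymp\min\Big\{N,\ \ B\sqrt{\frac{N\sqrt H}{\epsilon}},\ \ \frac{B^2H}{\epsilon}\Big\}.$$

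The middle term is the smallest when $B^2\sqrt H/\epsilon\le N\le B^2H^{3/2}/\epsilon$.

**[Proof Sketch]** We drive weights to zero along directions in which the value has zero derivative, so that only curvature causes error. The curvature can be of order $B^2H$. If the derivative also vanishes at $q$ well-chosen states, it drops to $O(B^2\sqrt H(1+N/q))$. The matching example has a true model that maximizes the value, so errors cannot cancel. See Sections 4.1, A.2 and A.3.

Penalized log-loss on the transitions of a fixed policy never sees the reward. The next result gives the cost of this for any such rule.

**Theorem 2 (Reward-Blind Selection).** *Under (1) and (2), $k_{\rm blind}\asymp\Lambda$.*

In large state spaces, knowing the reward therefore saves a factor $1/\epsilon$ and no power of $H$. The proof is in Sections 4.2 and A.4.

**Theorem 3 (Many Values).** *Under (1) and (2), for every $m\ge1$,*
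$$k_m\asymp\frac{B^2H}{\epsilon}+\min\Big\{m,\ \ \Lambda\ln\Big(2+\frac m\Lambda\Big),\ \ \Lambda\ell\Big\}.$$

Up to constants, $B^2H/\epsilon$ policies cost no more than one. Each further policy costs one feature until $m$ reaches $\Lambda$. The count then grows logarithmically and finally saturates. The proof is in Sections 4.3, A.2, A.4 and A.5.

### 2.3. Feature selection for planning

A planner needs only to take the right decisions, so one might expect deliberately distorted weights to save features. In the worst case they do not.

**Theorem 4 (Planning).** *Under (1) and (2),*
$$k_{\rm plan}\asymp\frac{B^2H}{\epsilon^2}\min\{H,\ln N\}.$$

**[Proof Sketch]** One factor $H$ arises because a small bias in an effect can be observed $H$ times. The factor $\ell$ arises because a planner can steer to any of $e^{c\ell}$ regions and will seek one where the model is optimistic. Actions only tilt the effect probabilities, so the steering uses an error-correcting code. See Sections 4.3 and A.5.

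## 3. Related work

The closest results concern sparse approximation without dynamics. Maurey's sampling argument (Pisier, 1981) underlies the trade-off between accuracy and sparsity studied by Shalev-Shwartz et al. (2010). Mirrokni et al. (2017) and Reis and Rothvoss (2022) give tight approximate Carathéodory bounds, the latter through discrepancy theory. Klein and Young (1999) and Grønlund et al. (2019) prove sparsity lower bounds with a logarithmic factor for games and voting classifiers. Lemma 1 and Section A.4 adapt these ideas.

Simulation lemmas convert transition errors into value errors (Kearns & Singh, 2002; Lobel & Parr, 2024). Sampling combined with Pinsker's inequality for trajectories gives $O(\Lambda\ln N)$ features, and we regard that bound as routine. The tightness of a simulation lemma does not give a lower bound here, because a selector chooses which errors to make. We know of no earlier lower bound for this problem that grows with the horizon, and of no earlier upper bound of order $B^2H/\epsilon$ or $B(N\sqrt H/\epsilon)^{1/2}$.

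Farahmand et al. (2017) and Grimm et al. (2020) propose spending model capacity only on what affects values. Theorems 1–3 measure the benefit when capacity is the number of features. Work on sparse RL (Hao et al., 2021; Golowich et al., 2023) and on logistic MDPs (Boudart et al., 2026) bounds the cost of learning. Our limits remain with unlimited data and computation.

Several proof ideas are borrowed. The walk in Lemma 2 is modeled on that of Lovett and Meka (2015) for linear constraints. Summing the variances of a value martingale is standard (Azar et al., 2013). O'Cinneide (1993) bounds the effect of relative perturbations of a Markov chain by its number of states. Lemma 3 is a localized relative of that bound, using random checkpoints as in Ullman and Yannakakis (1991). The comparison with a uniformly random policy in Section A.5 follows Kearns et al. (1999).

## 4. Hard domains

All domains have actions $\pm$ and effects $0,1$. A model gives effect 1 probability $\sigma(\langle w^a,x(s)\rangle)$, where $\sigma(z)=1/(1+e^{-z})$ and $w^a$ is the difference of the rows of $W^{(a)}$. We call such a step a *toss* with pattern $x(s)$. A toss with pattern 0 is fair in every model. True models have one row equal to zero, so their norm is $\sum_i\max_a|w_i^a|$. Rewards not mentioned are zero.

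In each domain, $k\ge1$ is an integer at most $c_*$ times the claimed bound. The small constant $c_*$ is fixed after the constants of the constructions, and $\epsilon_0,C_0$ are fixed last. We use $\gamma^t\ge c$ for $t\le3H$.

We need two sampling facts. For any distribution on $\mathbb R^d$:

- For every $M\ge Cd$, some $M$ points of the support give each halfspace an empirical frequency within $1/32$ of its probability (Talagrand, 1994).
- Some $Cdp^{-1}\ln(2/p)$ points of the support meet every halfspace of probability at least $p$ (Blumer et al., 1989).

**Lemma 1 (Patterns).** *Let $d=2k$, and write $\Sigma w=\sum_iw_i$.*

*(a) For an absolute constant $C_1\ge1$ and every $M\ge C_1k$, there are $x_1,\dots,x_M\in[-1,1]^d$, each with coordinate sum zero, such that every $k$-sparse $w$ has $\langle w,x_j\rangle\ge|\Sigma w|/(6\sqrt k)$ for at least $M/16$ indices $j$.*

*(b) For $0<\theta\le1/2$, there are $M\le Cke^{4\theta^2k}$ vectors $x_j\in[-1,1]^d$, each with coordinate mean $-\theta/3$, such that every $k$-sparse $w$ has $\langle w,x_j\rangle\ge0$ for some $j$.*

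*Proof.* Let $\chi$ be uniform on $\{\pm1\}^d$, with coordinate mean $\bar\chi$. Put $v=w-(\Sigma w/d)\mathbf 1$. Then $\langle w,\chi-\bar\chi\mathbf 1\rangle=\langle v,\chi\rangle$, and
$$\|v\|_2^2=\|w\|_2^2-(\Sigma w)^2/d\ge(\Sigma w)^2/(2k).$$

(a) Let $x=(\chi-\bar\chi\mathbf 1)/2$. The Paley–Zygmund inequality and symmetry give $\langle v,\chi\rangle\ge\|v\|_2/2$ with probability at least $3/32$. On that event, $\langle w,x\rangle\ge|\Sigma w|/(6\sqrt k)$. Apply the first sampling fact.

(b) Let $x=(\chi-\bar\chi\mathbf 1-\theta\mathbf 1)/3$, and fix a set of $k$ coordinates containing the support of $w$. Let $Q$ make the signs independent, with mean $\theta$ on this set and $-\theta$ elsewhere. Under $Q$, the variable $Y=\langle w,x\rangle$ is a sum of independent centered terms, each of kurtosis $(1+3\theta^2)/(1-\theta^2)\le3$. Hence $\mathbb EY^4\le3(\mathbb EY^2)^2$, and Hölder's inequality gives
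$$(\mathbb EY_+)^2=(\mathbb E|Y|)^2/4\ge\mathbb EY^2/12.$$
By Cauchy–Schwarz, $Q(Y\ge0)\ge1/12$. The density of $Q$ has second moment $(1+\theta^2)^d$ under the uniform law. Cauchy–Schwarz again shows that $Y\ge0$ has uniform probability at least $e^{-2\theta^2k}/144$. Apply the second sampling fact. ∎

### 4.1. Track domain

This domain proves the lower bound of Theorem 1. There are $d=2k$ features, each of true weight $B/d$ under both actions. The policy always plays $+$. Let $w=w^+$ belong to any model with at most $k$ features.

**Construction.** Fix positive integers $J,L$ with $J\le k$ and $4J^2L^2\le H$. A *track* has positions $-J,\dots,J$. It starts at 0 and is absorbed at $\pm J$. Each other position $j$ has a pattern, which is used for all tosses in the following *round*.

1. Walk from 0 by steps $\pm1$, with effect 1 meaning $+1$, until reaching $bL$ for some $b\in\{\pm1\}$.
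2. Remember $b$, and run a second such walk until it reaches $b'L$ for some $b'\in\{\pm1\}$.
3. Move to position $j-bb'$.

The *height* $Y$ is $j$ during the first walk, $j-by/L$ when the second walk is at $y$, and $\pm J$ at the ends. Every track state has reward $(1+Y/J)/2$.

Call $j$ *central* if $|j|\le J/8$. There are $J_0\ge J/8$ central positions. Take $R$ tracks, where $R$ is the least power of two with $RJ_0\ge C_1k$. Assign the $RJ_0$ patterns of Lemma 1(a) to their central positions, and use pattern 0 at the other positions.

From $s_0$, a fair toss leads either to a uniformly random track, through $\log_2R$ further fair tosses, or to an *anchor*. The anchor makes two tosses $e_1,e_2$ with pattern $\mathbf 1/B$. It then enters an absorbing state of reward $(1-(e_1-p^*)(e_2-p^*))/2$, where $p^*=\sigma(1)$.

Since $RJ\le16C_1k$, there are at most $C_2kL$ states for an absolute constant $C_2$. Since $k\le B^2H/\epsilon$, assumption (1) gives $\log_2R\le H$.

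**The anchor.** Its model value is $\gamma^2(1-(p-p^*)^2)/2$, where $p=\sigma(\Sigma w/B)$. This never exceeds its true value. If $\Sigma w\le B/2$, it falls short by an absolute constant.

**One round.** Let $z$ be the model's logit at position $j$. A path of a walk that ends at $y$ is $e^{zy}$ times as likely as its mirror image. Given the unordered pair of these paths, the endpoint therefore has mean $|y|\tanh(z|y|/2)$. This also holds for paths cut off at time $\tau$.

By Wald's identity, an uninterrupted walk has expected length $L\tanh(Lz/2)/\tanh(z/2)\le L^2$, with length $L^2$ at $z=0$. So a walk is interrupted by $\tau$ with probability at most $L^2/H\le1/4$, and a round with probability at most $1/(2J^2)$.

Let $\Delta$ be the change in height until the round ends or is interrupted, and put $\mu_j=-\mathbb E\Delta$. The two walks are independent, so
$$\mu_j=\mathbb E[b;\ \text{first walk completed}]\cdot\mathbb E[\text{endpoint of a possibly interrupted walk}]/L.$$
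Both factors have the sign of $z$ and magnitude at least $\frac34\tanh(L|z|/2)$. Hence
$$\mu_j\ge\tfrac12\tanh^2(Lz/2). \tag{3}$$

**One track.** All true logits on a track are zero, so $Y$ is a martingale and the true value is $1/2$. In the model, let $n_j$ be the expected number of rounds begun at $j$ by time $\tau$. The model value is $1/2-D/(2J)$, where $D=\sum_jn_j\mu_j\ge0$.

Every round has $\mathbb E\Delta^2\ge1/2$. Summing the increments of $Y^2$ gives
$$\mathbb EY_\tau^2\ge\tfrac12\sum_jn_j-2JD.$$
If $\sum_jn_j\le J^2$, then some round is interrupted with probability at most $1/2$. The track is otherwise absorbed, so $\mathbb EY_\tau^2\ge J^2/2$. Whatever the size of $\sum_jn_j$, we obtain $\mathbb E|Y_\tau|\ge\mathbb EY_\tau^2/J\ge J/2-2D$.

A round begun at $i\ne j$ changes $|Y-j|$ by at most $\mu_i$ in expectation, since $Y$ cannot cross $j$ during it. A round begun at $j$ changes it by at most 1. Thus $\mathbb E|Y_\tau-j|-|j|\le n_j+D$, and every central $j$ has $n_j\ge J/4-3D$. If $D\le J/24$, this is at least $J/8$. Therefore
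$$\frac DJ\ge\min\Big\{\frac1{24},\ \frac18\sum_{j\ \rm central}\mu_j\Big\}. \tag{4}$$

**The total error.** The model overestimates no branch. If $\Sigma w\le B/2$, the anchor alone gives an error above $\epsilon$.

Otherwise, by Lemma 1(a), at least $1/16$ of the central positions have logit at least $B/(12\sqrt k)$. At least $R/32$ tracks then have $J_0/32$ or more such positions. By (3) and (4), the error at $s_0$ is at least $c\min\{1,JL^2B^2/k\}$.

Choose
$$L=\Big\lfloor\min\Big\{\frac{\sqrt H}2,\frac N{C_2k}\Big\}\Big\rfloor,\qquad J=\min\Big\{k,\Big\lfloor\frac{\sqrt H}{2L}\Big\rfloor\Big\}.$$
Both are positive because $k\le c_*N$, and there are at most $N$ states. If $J=k$, then $JL^2B^2/k\ge1$. Otherwise $JL^2\ge L\sqrt H/4$. The error is thus at least
$$c\min\Big\{1,\ \frac{B^2H}k,\ \frac{B^2N\sqrt H}{k^2}\Big\}\ge c\min\{1,\epsilon/c_*\}>\epsilon.\qquad∎$$

### 4.2. Majority domain

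Fix an odd $n\in[H,H+2]$. A *vote* makes $n$ tosses with one pattern. It ends in an absorbing success state if most effects are 1, and in an absorbing failure state otherwise. It needs $O(H^2)$ states.

Its success probability $\operatorname{Maj}(z)$ increases with the logit $z$ and satisfies $\operatorname{Maj}(-z)=1-\operatorname{Maj}(z)$. Its derivative in $p=\sigma(z)$ is $n\binom{n-1}{(n-1)/2}(p(1-p))^{(n-1)/2}$, which is at least $c\sqrt n$ when $|p-1/2|\le1/(4\sqrt n)$. Hence
$$\operatorname{Maj}(z)-\tfrac12\ge c\min\{1,z\sqrt H\}\qquad(z\ge0). \tag{5}$$

For the lower bound of Theorem 2, keep the true weights, policy and anchor of Section 4.1. Replace the tracks by $M$ votes with the patterns of Lemma 1(a), where $M\in[C_1k,2C_1k]$ is a power of two. For $k\le c_*\Lambda$, (1) gives $\log_2M\le H$, and (2) allows enough states.

Consider a model with at most $k$ features. If $\Sigma w\le B/2$, the anchor's reward exposes a constant error. Otherwise, put reward 1 only on the success states of votes with model logit at least $B/(12\sqrt k)$. By Lemma 1(a) and (5), the error is at least $c\min\{1,B\sqrt{H/k}\}>\epsilon$. ∎

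### 4.3. Steering domain

This domain proves the remaining lower bounds. Let $k\le c_*\Lambda\ell$. There are $d=2k$ features of true weight $B/(2d)$ under both actions, and one *steering* feature of true weight $\pm1/2$ under action $\pm$. The norm is at most $B$.

At a *steering state*, the steering feature is 1 and all others are 0. At all other states it is 0. Write $p_\pm$ for a model's probabilities of effect 1 at steering states. In the true model, $p_\pm=\sigma(\pm1/2)$, so $p_+>0.62$ and $p_-<0.38$.

**Patterns.** Apply Lemma 1(b) with $\theta=C_3\epsilon/(B\sqrt H)$. This gives
$$M\le Cke^{Ck/\Lambda} \tag{6}$$
patterns, all of true logit $-B\theta/6$. Write $\operatorname{Maj}(-B\theta/6)=1/2-2\delta$. By (5), the choice of $C_3$ and $\epsilon_0$ makes $\delta/\epsilon$ exceed any prescribed absolute constant.

Put $n'=\lfloor\ell/4\rfloor$. Assumptions (1) and (2) give $\ell\ge C_0\ln(BH/\epsilon)$. With (6), this ensures $M\le e^{n'/800}$ and $e^{-n'/800}\le\epsilon$.

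**The maze.** A Hamming ball of radius $n'/4$ contains at most a fraction $e^{-n'/8}$ of $\{\pm1\}^{n'}$. We can therefore choose $M$ words at pairwise distance at least $n'/4$. Append to each word its negation, obtaining codewords $a^1,\dots,a^M$.

The maze makes $2n'$ tosses at steering states and remembers their effects $e_t$. It then enters the vote whose pattern $x_j$ has the largest score $\sum_ta^j_te_t$, with ties broken in a fixed way. Success has reward 1. With $\Gamma=\gamma^{2n'+n}\ge c$, the true value of the maze is $\Gamma(1/2-2\delta)$ under every policy. Let $\pi_j$ play the actions $a^j$ and then $+$.

**Claim.** *If a model uses at most $k$ features and has $p_+-p_-\ge0.1$, then some $\pi_j$ has model value above $\Gamma(1/2-\delta)$ in the maze.*

By Lemma 1(b), some $x_j$ has nonnegative model logit under action $+$. Any other codeword differs from $a^j$ in $D\ge n'/2$ places, and $a^j$ is $+$ in exactly half of them. Under $\pi_j$, the score of $j$ minus the other score is a sum of $D$ independent terms of range 2, with total mean $(p_+-p_-)D$. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-D/200}$. So vote $j$ is missed with probability at most $Me^{-n'/400}\le\epsilon$. The model value is at least $\Gamma(1-\epsilon)/2$, which proves the claim.

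**Decisions.** Two fair tosses lead from $s_0$ to one of four steering states. At each, effect 1 leads to a gamble, and effect 0 leads to an absorbing state with a sure reward.

| Decision | Gamble | Sure reward | Correct action |
|---|---|---|---|
| 1 | absorbing state of reward 1 | $0$ | $+$ |
| 2 | one steering toss $e$, then absorbing reward $e$ | $0.55\gamma$ | $+$ |
| 3 | one steering toss $e$, then absorbing reward $1-e$ | $0.55\gamma$ | $+$ |
| 4 | the maze | $\Gamma(1/2-\delta)$ | $-$ |

The domain has $O(2^{2n'}+MH^2)$ states, which is at most $N$ by (2). Changing the action at one decision from $-$ to $+$ changes the value at $s_0$ by
$$\tfrac14\gamma^3(p_+-p_-)(\text{value of the gamble}-\text{sure reward}). \tag{7}$$
In the true model with optimal play in the gambles, (7) has magnitude above $2\epsilon$ at all four decisions.

**Planning.** Suppose a model uses at most $k$ features and all its optimal policies are $\epsilon$-optimal. It must strictly prefer the correct action at each decision. Decision 1 gives $p_+>p_-$. Decisions 2 and 3 then give $p_+>0.55$ and $p_-<0.45$. By the claim, the model prefers $+$ at decision 4, a contradiction. This proves the lower bound of Theorem 4. ∎

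**Many values.** Take two policies that differ only at decision 1. For each $j$, take two more that follow $\pi_j$ in the maze and differ only at decision 4. Suppose a model with at most $k$ features matches all $2M+2$ values to within $\epsilon$. The first pair gives $p_+-p_-\ge0.1$. By the claim, (7) is positive in the model for some pair at decision 4. Its true value is below $-2\epsilon$, a contradiction.

It remains to count the policies when, in addition, $k\le c_*\min\{m,\Lambda\ln(2+m/\Lambda)\}$. If $m\le\Lambda$, (6) gives $M\le Cc_*m$. If $y=m/\Lambda>1$, it gives
$$M\le Cc_*\Lambda(2+y)^{1/2}\ln(2+y)\le Cc_*m.$$
So $2M+2\le m$. Finally, $k_m\ge k_1\ge cB^2H/\epsilon$ by Theorem 1 and (2). This also covers the case in which no integer $k\ge1$ meets the constraints. The lower bound of Theorem 3 follows. ∎

## 5. Conclusions

A bounded group lasso norm is enough for a small, useful transition model to exist. How small it can be depends on its use. In large state spaces, and under (1), the worst-case count is linear in the horizon for evaluating a policy and quadratic for planning.

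The results concern the existence of sparse models, and we have not shown that an online learner finds them. The lower bounds use specially designed feature maps. In particular, they do not offer the raw state attributes as extra inputs, as Nguyen et al. (2013) do. The upper bounds below cover any numbers of actions and effects, but we have not determined the optimal dependence on those two numbers.

## Supplementary material: the upper bounds

Here $|A|$ and $K$ are arbitrary. We need only $B\ge1$, $H>1$ and $\epsilon\le1$.

### A.1. Reweighting the true columns

Discard the features that $W^*$ does not use, and put $u_i^*=\max_a\|W^{*(a)}_{\cdot i}\|_2/\|W^*\|$. Then $u^*$ lies in the probability simplex. Let $W(u)$ be $W^*$ with column $i$ multiplied by $u_i/u_i^*$ for all actions.

The logit vector $\zeta_h(s,a)=W(h)^{(a)}x(s)$ is linear in $h$, and has Euclidean norm at most $B$ when $h$ is a coordinate vector. Call a positive semidefinite quadratic form a *$\kappa$-form* if it is at most $\kappa$ at every coordinate vector. Then
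$$F_{u,\pi}(h)=\mathbb E_{W(u)}^{\pi}\sum_{t<\tau}\|\zeta_h(s_t,a_t)\|_2^2$$
is a $B^2H$-form. It satisfies
$$|V^\pi_{W(u)}-V^\pi_{W^*}|\le\sqrt{F_{u^*,\pi}(u-u^*)}\quad\text{for every reward}, \tag{8}$$
$$|\partial_h^2V^\pi_{W(u)}|\le F_{u,\pi}(h). \tag{9}$$

For (8), the Hessian of log-sum-exp is at most the identity. The Kullback–Leibler divergence of one step is therefore at most $\|\zeta_{u-u^*}\|_2^2/2$. Apply the chain rule and Pinsker's inequality.

For (9), let $\xi_t$ be the coordinate of $\zeta_h(s_t,a_t)$ at the observed effect, minus its conditional mean. Let $v_t\le\|\zeta_h(s_t,a_t)\|_2^2$ be its conditional variance. Values are smooth in $u$ because $\tau$ has geometric tails. Differentiating the probability of a trajectory gives
$$\partial_h^2V=\mathbb E\Big[r(s_\tau)\Big(\big(\textstyle\sum_{t<\tau}\xi_t\big)^2-\sum_{t<\tau}v_t\Big)\Big].$$
The two inner terms are nonnegative and have the same mean, which is at most $F_{u,\pi}(h)$. Since $r\in[0,1]$, (9) follows.

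### A.2. Removing features at second-order cost

**Lemma 2 (Second-Order Carathéodory).** *Let $f_1,\dots,f_m$ be smooth on $\mathbb R^d$. Suppose each point $u$ of the simplex has a subspace $\mathcal L_u$ of codimension at most $q$, and $\kappa$-forms $Q_{u,j}$, such that*
$$\partial_hf_j(u)=0,\qquad|\partial_h^2f_j(u)|\le Q_{u,j}(h)\qquad(h\in\mathcal L_u,\ j\le m).$$
*If $k\ge16(q+3)$, then every $u^*$ in the simplex has a $k$-sparse $u$ in the simplex with $\max_j|f_j(u)-f_j(u^*)|\le128\kappa/k$.*

*Proof.* Suppose $u$ has $n>k$ nonzero entries. Let $I$ index the smallest $\lceil n/2\rceil$ of them, each of which is at most $2/n$. We move to points $u+u\circ y$, where $\circ$ is the entrywise product and $y\in[-1,1]^I$ starts at 0.

Fix a small step size $\eta$, and call $i\in I$ free if $|y_i|\le1-\eta$. While more than $|I|/4$ coordinates are free, consider the vectors $v$ supported on them such that
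$$u\circ v\in\mathcal L_{u+u\circ y},\qquad \textstyle\sum_iv_i=\sum_iu_iv_i=\sum_iy_iv_i=0.$$
They form a space of dimension at least $|I|/4-q-3\ge|I|/8$. Draw $v$ uniformly from an orthonormal basis of this space, and add $\eta v$ to $y$. The point stays in the simplex. Since $\|y\|_2^2$ grows by $\eta^2$, there are at most $n/\eta^2$ steps.

A step changes $f_j$ by at most $\frac12\eta^2Q_j(u\circ v)+O(\eta^3)$, where $Q_j$ is the form at the current point. The form $v\mapsto Q_j(u\circ v)$ has trace at most $4\kappa|I|/n^2$. So $Q_j(u\circ v)$ is bounded and has conditional mean at most $32\kappa/n^2$.

The conditional means of the quadratic terms thus sum to at most $16\kappa/n$. Their fluctuations form a martingale of variance $O(\eta^2)$, and the cubic terms sum to $O(\eta)$. By Chebyshev's inequality, some outcome changes every $f_j$ by at most $16\kappa/n+o(1)$ as $\eta\to0$.

Take a limit point $y$ of these outcomes. At least $3|I|/4$ of its entries are $\pm1$, and its entries sum to zero. Hence at least $|I|/4\ge n/8$ of them are $-1$. We have shrunk the support to at most $7n/8$ at cost $16\kappa/n$. Repeating until at most $k$ entries remain costs at most $(16\kappa/k)\sum_{i\ge0}(7/8)^i$. ∎

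Apply the lemma to the values of $m$ policies, with $\mathcal L_u$ the common kernel of their gradients. By (9), $C(m+B^2H/\epsilon)$ features suffice.

### A.3. Checkpoints

**Lemma 3 (Checkpoints).** *For a stationary policy $\pi$ and an integer $q\ge1$, the function $u\mapsto V^\pi_{W(u)}$ satisfies the hypothesis of Lemma 2 with codimension $q+1$ and $\kappa=CB^2\sqrt H(1+N/q)$.*

*Proof.* Fix $u$. Represent stopping as a transition from $s_\tau$ to a terminal copy $s_{\tau+1}$ whose value is $r(s_\tau)$. Write $V(s)$ for the value from $s$, and $\mathbb E_s$ for expectation over one transition $s\to s'$. Let $\nu(s)$ be the expected number of visits to the nonterminal state $s$, so that $\sum_s\nu(s)=H$.

The process $M_t=V(s_t)$ is a martingale in $[0,1]$, so $\sum_t\mathbb E(M_{t+1}-M_t)^2\le1/4$. Put $b(s)=\mathbb E_s|V(s')-V(s)|$ and $b_t=b(s_t)$. Cauchy–Schwarz gives $\sum_s\nu(s)b(s)\le\sqrt H/2$.

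*Step 1: stretches with few distinct states.* Let $D(t,t')$ count the distinct states among $s_t,\dots,s_{t'}$. We claim that for every integer $L\ge1$,
$$\mathbb E\sum_{t\le t'\le\tau}b_tb_{t'}\mathbf 1\{D(t,t')\le L\}\le2L^2. \tag{10}$$

Set $T_0=0$. Let $T_{j+1}$ be the first $t\le\tau$ with $D(T_j,t)=L+1$, or $\tau+1$ if there is none. These stopping times divide the trajectory into blocks $[T_j,T_{j+1})$. Let $G_j$ be the sum of $b_t$ over block $j$. Let $\omega_j$ be the expected sum of $(M_{t+1}-M_t)^2$ over it.

An interval with at most $L$ distinct states meets at most two consecutive blocks. The sum in (10) is therefore at most $\sum_j(G_j^2+G_jG_{j+1})\le2\sum_jG_j^2$.

Write $G_j=\sum_{l\le L}G_{j,l}$, where $G_{j,l}$ collects the visits to the $l$th distinct state of the block. Let $U$ be the first such visit, or $T_{j+1}$ if there is none. On $[U,T_{j+1}]$, the process $|M_t-M_U|$ is a submartingale starting at zero. At each visit to that state it equals zero and has expected increment $b_t$. So the increasing part of its Doob decomposition is at least $G_{j,l}$.

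Its final value and its martingale part each have second moment at most $\omega_j$. Hence $\mathbb EG_{j,l}^2\le4\omega_j$ and $\mathbb EG_j^2\le4L^2\omega_j$. Since $\sum_j\omega_j\le1/4$, (10) follows.

*Step 2: choosing checkpoints.* For a set $\mathcal C$ of nonterminal states, put
$$Z(\mathcal C)=\mathbb E\sum_{t\le t'\le\tau}b_tb_{t'}\mathbf 1\{s_t,\dots,s_{t'}\notin\mathcal C\}.$$
If $q\ge N$, let $\mathcal C$ contain all of them, so that $Z=0$. Otherwise include each independently with probability $\rho=q/(3N)$. An interval with $D$ distinct states avoids $\mathcal C$ with probability $(1-\rho)^D=\sum_{L\ge D}\rho(1-\rho)^L$. By (10), the mean of $Z(\mathcal C)$ is at most
$$\sum_L2L^2\rho(1-\rho)^L\le4/\rho^2.$$
Markov's inequality gives a set with $|\mathcal C|\le q$ and $Z(\mathcal C)\le108N^2/q^2$. Define
$$\mathcal L_u=\{h:\ \partial_hV(s)=0\text{ for all }s\in\mathcal C\cup\{s_0\}\}.$$

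*Step 3: the second derivative.* Let $\xi,v$ be as in Section A.1, with both equal to zero on a stopping transition. Then $\xi$ and $\xi^2-v$ have mean zero, and $|\xi|\le2\|\zeta_h\|_2$. Differentiating $V(s)=\mathbb E_sV(s')$ once gives
$$\partial_hV(s)=g_h(s)+\mathbb E_s\partial_hV(s'),\qquad g_h(s)=\mathbb E_s[\xi\,(V(s')-V(s))].$$
Differentiating again and summing along the trajectory gives
$$\partial_h^2V(s_0)=\sum_s\nu(s)\Big(\mathbb E_s[(\xi^2-v)(V(s')-V(s))]+2\,\mathbb E_s[\xi\,\partial_hV(s')]\Big).$$

Let $\phi_h(s)$ be the expected sum of $g_h$ along a trajectory from $s$, stopped on reaching $\mathcal C$ or a terminal state. It is linear in $h$ and vanishes on those states. For $h\in\mathcal L_u$ it equals $\partial_hV$. Thus, for $h\in\mathcal L_u$ and any $\alpha>0$,
$$|\partial_h^2V(s_0)|\le4\sum_s\nu(s)\,\mathbb E_s\big[\|\zeta_h\|_2^2\,|V(s')-V(s)|\big]+\alpha F_{u,\pi}(h)+\alpha^{-1}\mathcal E(h), \tag{11}$$
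where $\mathcal E(h)=\sum_s\nu(s)\operatorname{Var}_s\phi_h(s')$. All three terms are positive semidefinite forms on $\mathbb R^d$. The first is a $2B^2\sqrt H$-form.

To bound $\mathcal E$, note that $\sum_s\nu(s)\mathbb E_s\phi_h(s')^2\le\sum_s\nu(s)\phi_h(s)^2$. Off $\mathcal C$ we have $\mathbb E_s\phi_h(s')=\phi_h(s)-g_h(s)$. Therefore
$$\mathcal E(h)\le\sum_s\nu(s)\big(\phi_h(s)^2-(\mathbb E_s\phi_h(s'))^2\big)\le2\sum_{s\notin\mathcal C}\nu(s)g_h(s)\phi_h(s).$$
For a coordinate vector $h$, we have $|g_h|\le2Bb$. The Markov property then gives $\mathcal E(h)\le8B^2Z(\mathcal C)\le864B^2N^2/q^2$. Take $\alpha=N/(q\sqrt H)$ in (11). ∎

For $k\ge128$, Lemmas 2 and 3 with $q=\lfloor k/32\rfloor$ give error at most $CB^2\sqrt H(1+N/k)/k$. With $X=B^2\sqrt H/\epsilon$, it follows that $C(X+\sqrt{NX})$ features suffice.

By Carathéodory's theorem, $N|A|K+1$ features reproduce all logits exactly. Also $\min\{N,X+\sqrt{NX}\}\le2\min\{N,\sqrt{NX}\}$. Together with Section A.2, this proves the upper bound of Theorem 1.

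### A.4. Several policies and all rewards

We show that $C\Lambda\ln(2+m/\Lambda)$ features preserve the values of $m$ policies for all rewards. Let $F_j=F_{u^*,\pi_j}$ for $1\le j\le m$. Add the form $F_0(h)=B^2H(\sum_ih_i)^2$ to control the total weight.

Suppose $u\ge0$ has total weight at most 2 and $n>k$ nonzero entries. Let $I$ index the smallest $n_0=\lceil n/2\rceil$ of them, each of which is at most $4/n$. For a standard Gaussian $y\in\mathbb R^I$, the variable $F_j(u\circ y)$ has mean at most $16B^2H/n$. Diagonalization and Jensen's inequality give
$$\mathbb E\exp\big(nF_j(u\circ y)/(64B^2H)\big)\le\sqrt2.$$
Consequently, each symmetric convex set
$$\{y:\ F_j(u\circ y)\le CB^2H\ln(2+m/n)/n\}$$
has Gaussian measure at least $1-\min\{1/2,\ n/(32(m+1))\}$. The Gaussian correlation inequality (Royen, 2014) states that an intersection of origin-symmetric convex sets has measure at least the product of their measures. So the intersection $\mathcal K$ of our $m+1$ sets has measure at least $e^{-n_0/8}$.

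We now use the partial coloring argument of Giannopoulos (1997). By symmetry, each translate $\mathcal K+\chi/2$ with $\chi\in\{\pm1\}^I$ has measure at least $e^{-n_0/8}$ times that of $\mathcal K$. Some point therefore lies in at least $2^{n_0}e^{-n_0/4}>2^{0.6n_0}$ translates. A Hamming ball of radius $n_0/8$ has at most $2^{0.55n_0}$ elements. So two of the corresponding sign vectors $\chi,\chi'$ differ in more than $n_0/8$ places.

The vector $y=(\chi-\chi')/2$ lies in $2\mathcal K\cap\{-1,0,1\}^I$. After a change of sign if necessary, at least $n/32$ of its entries are $-1$. Replace $u$ by $u+u\circ y$, and repeat until at most $k$ entries remain.

The supports shrink geometrically and each $\sqrt{F_j}$ is a seminorm. Starting from $u^*$, we therefore have at every stage
$$\sqrt{F_j(u-u^*)}\le C\sqrt{B^2H\ln(2+m/k)/k}\le\epsilon,$$
provided $k\ge C\Lambda\ln(2+m/\Lambda)$ with $C$ large enough. The case $j=0$ keeps the total weight at most 2, as the next stage requires. Inequality (8) completes the argument. Taking $m=1$ proves the upper bound of Theorem 2.

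### A.5. All policies

Let $u$ be the empirical distribution of $k$ independent draws from $u^*$. For each $(s,a)$, the variable $\|\zeta_{u-u^*}(s,a)\|_2$ has mean at most $B/\sqrt k$. Changing one draw changes it by at most $2B/k$. By the bounded differences inequality,
$$Y(s,a)=\exp\big(k\|\zeta_{u-u^*}(s,a)\|_2^2/(CB^2)\big)$$
has mean at most 2 for a large enough $C$.

Some sample has $\sum_{s,a}Y(s,a)\le2N|A|$. For that sample and every policy,
$$F_{u^*,\pi}(u-u^*)\le CB^2H\ln(2N|A|)/k.$$

Alternatively, let $\nu_t$ be the law of $(s_t,a_t)$ in the true model under uniformly random actions, without stopping. Under any policy, the law of $(s_t,a_t)$ is at most $|A|^{t+1}\nu_t$. Some sample has $\sum_t(1-\gamma)\gamma^t\,\mathbb E_{\nu_t}Y\le2$. For that sample, two uses of Jensen's inequality give, for every $\pi$,
$$\sum_t(1-\gamma)\gamma^t\,\mathbb E^\pi\ln Y(s_t,a_t)\le\sum_t(1-\gamma)\gamma^t\ln\big(|A|^{t+1}\mathbb E_{\nu_t}Y\big)\le H\ln|A|+\ln2.$$
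Hence $F_{u^*,\pi}(u-u^*)\le CB^2H(H\ln|A|+\ln2)/k$.

By (8), a model with $C\Lambda\min\{\ln(2N|A|),\ 1+H\ln|A|\}$ features preserves the values of all policies to within $\epsilon/2$. Each of its optimal policies is then $\epsilon$-optimal. For $|A|=2$ the count is $O(\Lambda\ell)$, which proves the upper bound of Theorem 4. Together with Sections A.2 and A.4, it also proves the upper bound of Theorem 3. ∎
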